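# Near-minimax Ranking and Screening by the Survival Impact Index under Any Known Independent Censoring Design

Claude

*Autonomous unpublished manuscript*

## Summary

The survival impact index (SII) of Li et al. (2016) scores a marker by an integrated absolute difference between survival curves. Its theory was developed for right censoring. We treat every design that reports an interval containing the failure time. Up to powers of $\log n$, we determine how accurately the SIIs of $p\ge n$ markers can be estimated and ranked, and how small an SII can be detected by screening. Censoring is assumed independent of the failure time and the markers, and either its law is known or the inspection schedules are recorded. We also assume a bounded failure density, strata with probabilities bounded away from zero, and a nondegenerate product weight. No regression model is imposed.

Both rates are values of one packing problem for the information form of the design. It follows that estimating the index is always essentially as hard as estimating the curves behind it, whereas screening can be easier by a power of $n$. With one uniformly timed visit per subject, the ranking rate is $(\log p/n)^{1/2}+n^{-1/3}$ and the screening boundary is $(\log p/n)^{1/2}+(\log p/n^2)^{1/5}$. One visit thus gives the uncensored rates, up to logarithms, once $\log p\ge n^{1/3}$.

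**Keywords:** Interval censoring; Minimax rate; Model-free screening; Nonsmooth functional; Sure independence screening.

## 1. Introduction

A biomarker study with far more markers than subjects usually begins by ranking the markers and discarding most of them (Fan and Lv, 2008). For survival outcomes, Li et al. (2016) proposed ranking by the SII, which compares survival in the strata $\{X_j>x\}$ with survival in the whole population. Unlike the signed statistics of Peng and Fine (2008), it integrates an absolute difference, so early and late effects cannot cancel. For right-censored data with $\log p=n^c$, they proved sure screening of signals of order $n^{-\alpha}$ with $\alpha<(1-c)/2$.

A main argument for the index was its portability. Under other censoring schemes, the Kaplan–Meier estimator would be replaced by an estimator such as that of Turnbull (1976). This leaves open whether the data contain enough information. Which censoring schemes permit ranking or screening by the SII, and at what signal strength?

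Earlier work covers particular schemes or simpler functionals. Under current status censoring the distribution function is estimated at rate $n^{-1/3}$, while smooth functionals can be estimated at rate $n^{-1/2}$ (Groeneboom and Wellner, 1992). Tang et al. (2012) studied inspection on a grid. Rates for linear functionals are given by a modulus of continuity (Donoho and Liu, 1991), an approach applied to interval censoring by Polyanskiy and Wu (2019). The SII is neither linear nor smooth. The closest results concern white noise, where estimating an $L_1$ norm is almost as hard as estimating the signal (Lepski et al., 1999; Cai and Low, 2011; Han et al., 2020), while testing is easier (Ingster and Suslina, 2003). Those arguments divide the domain into small intervals with independent noise. A general censoring design has no such division, because each observation links two times that may be far apart.

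We answer the question for every known design that is independent of failure time and markers, assuming a bounded failure density and the mild conditions of Section 2. There are three main findings. First, the estimation and screening rates solve the same packing problem, under an $\ell_\infty$ and an $\ell_2$ constraint respectively, with a common $\ell_1$ term for multiplicity. Upper and lower bounds agree up to powers of $\log n$, with constants that do not depend on the design. Secondly, no design makes the index easier to estimate than the curves by more than such a factor. Thirdly, the usual route to sure screening, through uniform accuracy of the estimated indices, can miss the screening boundary by a power of $n$. A quadratic score attains the boundary up to logarithms.

The proof combines convex duality, in the tradition of Ingster and Suslina (2003) and Juditsky and Nemirovski (2018), with a rounding argument that turns a vector-valued perturbation into scalar ones with disjoint supports. The idea of such rounding comes from higher-order Cheeger inequalities (Louis et al., 2012; Lee et al., 2014), and our random multipliers adapt the exponential shifts of Miller et al. (2013). The rounding needed here must preserve $L_1$ mass, a Lipschitz bound and two information bounds together.

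Section 2 defines the rates and treats estimation and ranking. Section 3 treats screening, Section 4 evaluates the rates for common designs, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Survival impact index under a general design

Let $(T_i,\mathbf X_i)$, $i=1,\dots,n$, be independent copies of a failure time $T$ and markers $\mathbf X=(X_1,\dots,X_p)$. After a fixed increasing change of time, we take $T\in(0,1)$.

We observe $\mathbf X_i$ and a *bracket* $I_i$ containing $T_i$. A bracket is an interval $(s,t]$ or a single point. Each subject has a random partition of $(0,1]$ into brackets, and $I_i$ is the member containing $T_i$. The partitions are independent of one another and of all failure times and markers. Their laws are arbitrary and may differ. Right, left, double, current status, mixed-case and partly interval censoring are all included.

Let $\nu_i$ be the law that $I_i$ would have if $T_i$ were uniform, and put $\nu=\sum_i\nu_i$. We call $(\nu_1,\dots,\nu_n)$ the *design* and assume that it is known. If the full inspection schedules are recorded, one can condition on them, and their law is not needed.

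For a Lipschitz function $\phi$, define
$$\nabla\phi((s,t])=\frac{\phi(t)-\phi(s)}{t-s},\qquad \nabla\phi(\{t\})=\phi'(t),\qquad \mathcal E(\phi)=\int(\nabla\phi)^2\,d\nu .$$
The part of $\nu$ on single points is absolutely continuous, so these are well defined. We call $\mathcal E(\phi)$ the *energy* of $\phi$. It is the Fisher information for perturbing the uniform distribution function in the direction $\phi$. A subject seen at times $0=t_0<\dots<t_{m+1}=1$ contributes $\sum_l\{\phi(t_{l+1})-\phi(t_l)\}^2/(t_{l+1}-t_l)$.

Let $\mu$ and $\eta$ be probability weights on $[0,1]$ and on a compact interval $\mathscr X$. Write $\|\phi\|_\mu=\int|\phi|\,d\mu$. The SII with product weight is
$$\xi_j=\iint|S(t\mid X_j>x)-S(t)|\,\mu(dt)\,\eta(dx)=\int\frac{\|D_{j,x}\|_\mu}{\pi_j(x)}\,\eta(dx),$$
where $S$ denotes a survival function, $\pi_j(x)=P(X_j>x)$, and $D_{j,x}(t)=\operatorname{cov}\{1(T\le t),1(X_j>x)\}$. We use the following conditions, with fixed $K\ge1$, $0<\tau\le1/2$ and $\gamma>0$.

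* **(C1)** $T$ has a density bounded by $K$, and $\pi_j(x)\ge\tau$ for all $j$ and $x\in\mathscr X$.
* **(C2)** $\int\min(t,1-t)\,\mu(dt)\ge\gamma$, and $60\le n\le p\le e^n$.

Let $\mathscr P$ be the class of laws of $(T,\mathbf X)$ satisfying (C1). It allows arbitrary dependence among markers and requires no smoothness in $x$. Condition (C2) is assumed throughout. We write $L=\log p$. Positive constants $c$ and $C$ may change between occurrences and depend only on $K,\tau,\gamma$.

Let $\mathscr L$ be the set of 1-Lipschitz functions on $[0,1]$ that vanish at 0 and 1. Under (C1), $D_{j,x}\in K\mathscr L$. A *packing* is a list of at most $n$ nonnegative functions $\phi_k\in\mathscr L$ with $\phi_k\phi_l\equiv0$ for $k\ne l$. Its energies are $e_k=\mathcal E(\phi_k)$ and its *mass* is $\sum_k\|\phi_k\|_\mu$. Define
$$\rho_q(a)=\sup\Big\{\sum_k\|\phi_k\|_\mu:\ (\phi_k)\text{ is a packing},\ \|(e_k)\|_{\ell_q}\le a\Big\}.$$
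The rates for estimation and screening are
$$r_E=\rho_1(L)+\rho_\infty(1),\qquad r_S=\rho_1(L)+\rho_2(\sqrt L).\tag{1}$$

Packings supply hard alternatives, and hence lower bounds. The first theorem shows that there are essentially no harder ones. Below, $|\cdot|$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ are the Euclidean, operator and Frobenius norms.

**Theorem 1.** *Let $(b,r)$ be $(1,r_E)$ or $(2,r_S)$. There is a map $v$ from brackets to a Euclidean space, depending only on $b$, $p$, $\mu$ and the design, such that $V=\int vv^{\mathsf T}d\nu$ satisfies*
$$|v|\le1,\qquad\|V\|_{op}\le1,\qquad\operatorname{tr}(V^b)\le L,\tag{2}$$
*and the following holds. Put $\theta_i(\delta)=\int v\,\nabla\delta\,d\nu_i$, $\theta=\sum_i\theta_i$ and $R=Cr\log^3n$. For every $\delta\in\mathscr L$,*
$$\|\delta\|_\mu^2\le R^2\Big[2+\frac1L\Big\{|\theta(\delta)|^2-12\sum_i|\theta_i(\delta)|^2\Big\}\Big].\tag{3}$$

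Thus one bounded score has low noise, by (2), and responds to every curve difference much larger than $R$, by (3). The subtracted term accounts for a quadratic statistic being unable to pair a subject with itself.

To estimate the SII, let $x_l$ be the $l/n$ quantile of $\eta$, $l=1,\dots,n$. Put $B_{ijl}=1(X_{ij}>x_l)$, and let $\bar B_{jl}$ be its average over $i$. With $v$ from the case $b=1$, define
$$\hat D_{jl}\in\arg\min_{\delta\in K\mathscr L}\Big|\sum_i(B_{ijl}-\bar B_{jl})v(I_i)-\theta(\delta)\Big|,\qquad \hat\xi_j=\frac1n\sum_l\frac{\|\hat D_{jl}\|_\mu}{\max(\bar B_{jl},\tau)}.$$
The minimum is attained because $\theta$ is continuous on the compact set $K\mathscr L$.

**Theorem 2** (Estimation and ranking). *For every design:*

*(a) For each $P\in\mathscr P$, with probability at least $1-C/n$,*
$$\max_{j,l}\|\hat D_{jl}-D_{j,x_l}\|_\mu+\max_j|\hat\xi_j-\xi_j|\le Cr_E\log^4n.$$

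*(b) For any rule that orders the markers, there is $P\in\mathscr P$ under which, with probability at least $2/5$, the rule reverses a pair whose indices differ by at least $cr_E/\log n$. For the fixed pair $X_1,X_2$, the same holds with $\rho_\infty(1)$ in place of $r_E$.*

Ordering by estimated values shows that (b) also bounds the maximal error of any estimator from below. Plugging in a good curve estimator is therefore optimal up to logarithms in every design. The last assertion limits any comparison of two markers' indices, a problem also considered by Li et al. (2016).

## 3. Variable screening

Screening aims to retain $\mathscr M_*=\{j:\xi_j>0\}$, which does not require accurate values of the indices. Take $v$ from the case $b=2$. Let $G$ be the $n\times n$ matrix with zero diagonal and $G_{ik}=\langle v(I_i),v(I_k)\rangle$ for $i\ne k$. Define
$$U_{jl}=\sum_{i\ne k}(B_{ijl}-\bar B_{jl})(B_{kjl}-\bar B_{jl})G_{ik},$$
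$$\hat{\mathscr M}=\Big\{j:\max_lU_{jl}>C_0\big(\sqrt L\,\|G\|_F+L\|G\|_{op}\big)\Big\},\tag{4}$$
where $C_0$ is a sufficiently large absolute constant. The same matrix serves all markers.

**Theorem 3** (Screening boundary). *For every design:*

*(a) For each $P\in\mathscr P$, a marker with $\xi_j\ge Cr_S\log^4n$ belongs to $\hat{\mathscr M}$ with probability at least $1-Cn^{-3}$. With probability at least $1-1/p$, the set $\hat{\mathscr M}$ contains no marker that is independent of $T$.*

*(b) For any rule retaining at most $\sqrt p$ markers, there is $P\in\mathscr P$ under which one marker has $\xi_j\ge cr_S$, all others are independent of $T$, and the rule retains that marker with probability at most $p^{-1/8}$.*

A union bound gives the usual guarantees.

**Corollary 1** (Sure screening and false positive control). *Under (C1) and (C2), suppose that $|\mathscr M_*|\le n$ and $\min_{j\in\mathscr M_*}\xi_j\ge Cr_S\log^4n$. Then $P(\mathscr M_*\subset\hat{\mathscr M})\ge1-Cn^{-2}$. If each remaining marker is independent of $T$, then $P(\hat{\mathscr M}=\mathscr M_*)\ge1-C/n$.*

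The last condition matters because a marker with $\xi_j=0$ may still affect survival outside the weighted region.

## 4. Examples: follow-up designs

We begin with a bound that covers many designs at once.

**Corollary 2.** *Suppose that $\mathcal E(\phi)\ge c_0n\|\phi\|_\mu^2$ for all $\phi\in\mathscr L$. This holds if every subject has a visit whose law is at least $c_0\mu$. Then, with constants also depending on $c_0$,*
$$r_E\lesssim\sqrt{L/n}+n^{-1/3},\qquad r_S\lesssim\sqrt{L/n}+(L/n^2)^{1/5}.$$
*Both rates are of order $\sqrt{L/n}$ when $L\ge n^{1/3}$.*

Next consider four designs. In B–D, each subject has $m$ visits, indexed by $l=1,\dots,m$. The weight $\mu$ is uniform, and the variables $\omega$ are independent and uniform on $(0,1)$.

* **A. Right or double censoring.** A failure at any $t\le t_0$ is seen exactly with probability at least a fixed $c_0>0$, and $\mu$ is supported on $[0,t_0]$.
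* **B. Common visits.** All subjects are seen at $l/(m+1)$.
* **C. Staggered visits.** Subject $i$ is seen at $(l-\omega_i)/m$.
* **D. Independently timed visits.** Subject $i$ is seen at $(l-\omega_{il})/m$.

**Proposition 1.** *Up to constant factors not depending on $m$, the rates (1) are as follows.*

| Design | $r_E$ | $r_S$ |
|---|---|---|
| A | $\sqrt{L/n}$ | $\sqrt{L/n}$ |
| B | $\sqrt{L/n}+1/m$ | $\sqrt{L/n}+1/m$ |
| C | $\sqrt{L/n}+(nm)^{-1/3}$ | $\sqrt{L/n}+\{L/(n^2m)\}^{1/5}$ |
| D | $\sqrt{L/n}+(nm^2)^{-1/3}$ | $\sqrt{L/n}+\{L/(n^2m^4)\}^{1/5}$ |

Design A agrees with the rate of Li et al. (2016). With $m=1$, designs C and D are current status censoring, so they are least favourable within Corollary 2. For $L=n^c$ with $c<1/3$, the critical exponent $(1-c)/2$ then becomes $(2-c)/5$ for screening and $1/3$ for ranking.

The timing of visits also changes the rates. To reach $\sqrt{L/n}$, design C needs $m\gtrsim(n/L^3)^{1/2}$. Design D needs only $m\gtrsim(n/L^3)^{1/4}$ for ranking and $m\gtrsim(n/L^3)^{1/8}$ for screening. In design C the hard alternatives are combs that extend across all of follow-up, which is why packings must allow disconnected supports.

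## 5. Discussion

Under the stated assumptions, the value of a censoring design for SII analysis is described by the deterministic quantities (1). They can be compared before data are collected.

The logarithmic factors have not been optimized. Truncation, marker-dependent inspection and an unknown design are not covered. In particular, the Kaplan–Meier procedure for design A needs no knowledge of the censoring law, whereas our general procedures use the design. We do not know whether the Turnbull plug-in estimator attains $r_E$ in every design. Finally, the score $v$ is obtained from a convex feasibility problem, whose numerical solution and finite-sample performance we have not studied.

## Appendix

We first record some elementary facts. A uniform failure time is uniform on its bracket, given that bracket. Hence, for bounded $g$ and $a$,
$$E\{g(\mathbf X_i)a(I_i)\}=\int a\,\nabla\phi\,d\nu_i,\qquad\text{where }\phi(t)=E\{g(\mathbf X)1(T\le t)\}.\tag{5}$$

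For a packing, put $\delta_a=\sum_ka_k\phi_k$. If $\max_k|a_k|\le1$, then $\delta_a\in\mathscr L$. On almost every bracket at most two of the $\nabla\phi_k$ are nonzero, one for each endpoint. Therefore
$$\|\delta_a\|_\mu=\sum_k|a_k|\|\phi_k\|_\mu,\qquad\mathcal E(\delta_a)\le2\sum_ka_k^2e_k.\tag{6}$$
The single function $\sqrt{L/n}\min(t,1-t)$ shows that
$$\rho_1(L)\ge\gamma\sqrt{L/n}.\tag{7}$$
For each $t$, the function $x\mapsto|D_{j,x}(t)|/\pi_j(x)$ has variation at most $2/\tau$ on $\mathscr X$. Thus
$$\Big|\xi_j-\frac1n\sum_l\frac{\|D_{j,x_l}\|_\mu}{\pi_j(x_l)}\Big|\le\frac2{n\tau}.\tag{8}$$

We use five published results.

* **(I1)** If $\zeta_i$ are independent centred Hilbert-space vectors with $|\zeta_i|\le a$ and $\sum E|\zeta_i|^2\le\sigma^2$, then $P(|\sum\zeta_i|\ge y)\le2\exp[-y^2/\{2(\sigma^2+ay)\}]$ (Pinelis, 1994).
* **(I2)** For real martingale differences $d_k$ with predictable variation $W$, the same bound holds for $P(|\sum d_k|\ge y,\ W\le\sigma^2,\ \max|d_k|\le a)$. This is Freedman's (1975) inequality applied to $\min(\pm d_k,a)$.
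* **(I3)** If $A$ is a sum of independent symmetric matrices with eigenvalues in $[0,1]$, then $E\operatorname{tr}e^A\le\operatorname{tr}e^{2EA}$ (Tropp, 2012).
* **(I4)** If $\epsilon$ has independent centred coordinates bounded by 1, then $|\epsilon^{\mathsf T}A\epsilon-E\epsilon^{\mathsf T}A\epsilon|\le C(\sqrt y\|A\|_F+y\|A\|_{op})$ with probability at least $1-2e^{-y}$, where $C$ is absolute (Rudelson and Vershynin, 2013).
* **(I5)** For even $s\ge2$, there are probability measures $\Pi_0,\Pi_1$ on $[-1/4,1/4]$ with equal first $s$ moments and $\int|a|\,d(\Pi_1-\Pi_0)\ge c/s$ (Cai and Low, 2011, Lemma 1, rescaled).

### Proof of Theorem 1

A *curve* is a map $\Psi=(\psi_1,\dots,\psi_d):[0,1]\to\mathbb R^d$, with any finite $d$, that is 1-Lipschitz in Euclidean norm and vanishes at 0 and 1. Its information matrix is $J=\int\nabla\Psi\nabla\Psi^{\mathsf T}d\nu$, and $\operatorname{tr}J\le n$.

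**Lemma 1** (Rounding). *For every curve there is a packing with*
$$\max_ke_k\le\|J\|_{op},\qquad\sum_ke_k\le\operatorname{tr}J,\qquad\int|\Psi|\,d\mu\le C\log^2n\sum_k\|\phi_k\|_\mu+\frac2n.$$

*Proof.* For $l=1,\dots,n$, choose a unit vector $z_l$ with $\langle z_l,\Psi(l/n)\rangle=|\Psi(l/n)|$. Put $g_l=\langle z_l,\Psi\rangle_+$. Then $\max_lg_l\ge|\Psi|-2/n$.

We first separate the largest $g_l$ from the others. Let $Z_l$ be independent standard exponential variables, let $q=3\log n$, and put $f_l=e^{Z_l/q}g_l$. Fix $t$ with $\max_lg_l(t)>0$. Since $P(Z_l\ge y+1)\ge e^{-1}P(Z_l\ge y)$ for all $y$, every $l$ with $g_l(t)>0$ satisfies
$$P\Big\{f_l(t)\ge e^{1/q}\max_{k\ne l}f_k(t)\Big\}\ge e^{-1}P\Big\{f_l(t)\ge\max_{k\ne l}f_k(t)\Big\}.$$
The events on the left are disjoint, and those on the right cover the sample space. So, with probability at least $e^{-1}$, the gap between the two largest values is at least $(1-e^{-1/q})\max_lg_l(t)$. Also $\max_lZ_l\le q$ with probability at least $1-n^{-2}$. By Fubini's theorem, we can fix multipliers $e^{Z_l/q}\in[1,3]$ for which the $\mu$-integral of the gap is at least $(c/\log n)\int\max_lg_l\,d\mu$.

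For $l\in A\subset\{1,\dots,n\}$, put
$$h_l^A=\Big(f_l-\max_{k\in A\setminus\{l\}}f_k\Big)_+,$$
with an empty maximum equal to zero. For fixed $A$, at most one of these is positive at each point. For the full index set, their sum is the gap. Relabel so that their $\mu$-integrals in that case are $u_1\ge\dots\ge u_n$. Some $M$ satisfies $Mu_M\ge\sum_lu_l/(1+\log n)$. Now take $A=\{1,\dots,M\}$. Removing competitors increases each function, so $\|h_l^A\|_\mu\ge u_M$ for all $l\in A$.

Let $\Delta$ denote the increment between two times. At most two of the $\Delta h_l^A$ are nonzero, and each is at most $6\max_{k\in A}|\langle z_k,\Delta\Psi\rangle|$ in absolute value. Hence
$$\sum_{l\in A}(\Delta h_l^A)^2\le72\min\Big\{\sum_{k\in A}\langle z_k,\Delta\Psi\rangle^2,\ |\Delta\Psi|^2\Big\}.$$
The same holds almost everywhere for derivatives. Integration gives
$$\sum_{l\in A}\mathcal E(h_l^A)\le72\min(M\|J\|_{op},\operatorname{tr}J).$$
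At least half of these functions have energy at most $144\|J\|_{op}$. Keep those and divide them by 12. The result is a packing with the required energies and with mass at least $Mu_M/24$. ∎

Put $\chi_1(y)=1(y>1)$ and $\chi_2(y)=\min(y,1)$. Both satisfy $\chi_b(y)\le\min(y,1)$ and $\chi_b(y)^b\le y\chi_b(y)$.

**Lemma 2.** *If the eigenvalues of $J$ satisfy $\sum_a\lambda_a\chi_b(\lambda_a)\le L$, then $\int|\Psi|\,d\mu\le R_0:=Cr\log^3n$.*

*Proof.* Rotate $\Psi$ so that $J$ is diagonal. Any block of coordinates is again a curve, and $|\Psi|$ is at most the sum of the norms of the blocks in a partition.

The block with $\lambda_a>1$ has trace at most $L$. Its Euclidean norm is a member of $\mathscr L$ with energy at most $L$, so it contributes at most $\rho_1(L)$.

If $b=1$, Lemma 1 bounds the remaining block by $C\rho_\infty(1)\log^2n+2/n$.

If $b=2$, the remaining eigenvalues have $\sum\lambda_a^2\le L$. Divide them into one block with $\lambda_a\le1/n$ and $O(\log n)$ blocks within which they vary by a factor of at most two. In each block, the operator norm times the trace is at most $2L$. Lemma 1 gives a packing with $\sum e_k^2\le2L$. After rescaling that packing, we see that each block contributes at most $C\rho_2(\sqrt L)\log^2n+2/n$.

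In both cases (7) absorbs the terms $2/n$. ∎

Let $\mathscr Q$ be the set of positive semidefinite Hilbert–Schmidt operators $Q$ on $L_2(\nu)$ such that
$$\|Q\|_{op}\le1,\qquad\operatorname{tr}(Q^b)\le L,\qquad\operatorname{tr}(1_AQ1_A)\le\nu(A)\ \text{ for all measurable }A.$$
This set is convex, closed and bounded in Hilbert–Schmidt norm, hence weakly compact. With $w_i=d\nu_i/d\nu$, define
$$\mathcal B_Q(\Psi)=\sum_a\Big\{\langle Q\nabla\psi_a,\nabla\psi_a\rangle-12\sum_i\langle Q(w_i\nabla\psi_a),w_i\nabla\psi_a\rangle\Big\}.$$
It is linear and weakly continuous in $Q$, and invariant under rotations of $\Psi$.

*Step 1: for each curve, some $Q\in\mathscr Q$ satisfies*
$$\Big(\int|\Psi|\,d\mu\Big)^2\le24R_0^2\{1+\mathcal B_Q(\Psi)/L\}.\tag{9}$$

Take $J$ diagonal and put $h(s)=\sum_a(\lambda_a/s)\chi_b(\lambda_a/s)$. If $s\ge1$ and $h(s)\le L$, then Lemma 2 applied to $\Psi/\sqrt s$ bounds the left side of (9) by $sR_0^2$. So $Q=0$ works when $h(24)\le L$.

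Otherwise choose $s\ge24$ with $h(s)>L\ge h(2s)$, and set
$$\kappa_a=\frac{L\chi_b(\lambda_a/s)}{h(s)},\qquad Q=\sum_{\lambda_a>0}\frac{\kappa_a}{\lambda_a}\nabla\psi_a\otimes\nabla\psi_a.$$
The nonzero eigenvalues of $Q$ are among the $\kappa_a\le1$, and $\sum\kappa_a^b\le L$. Also $\kappa_a/\lambda_a\le L/\{sh(s)\}\le1$ and $|\nabla\Psi|\le1$. Hence $Q\in\mathscr Q$.

The positive part of $\mathcal B_Q(\Psi)$ is $\sum\kappa_a\lambda_a=sL$. To bound the other part, put $J_i=\int\nabla\Psi\nabla\Psi^{\mathsf T}d\nu_i$ and $J_*=\int_0^1\Psi'\Psi'^{\mathsf T}dt$. Jensen's inequality gives $J_i\preceq J_*$, and $\operatorname{tr}J_*\le1$. Thus
$$\sum_i\operatorname{tr}(J_i^2)\le\operatorname{tr}(JJ_*)\le\lambda_{\max}.$$
The sum multiplied by 12 is therefore at most $L\lambda_{\max}/\{sh(s)\}$. This is at most $L$, because $\lambda_{\max}/s$ is either a term of $h(s)$ or at most $1<h(s)$. It follows that $\mathcal B_Q(\Psi)\ge(s-12)L\ge sL/2$. The left side of (9) is at most $2sR_0^2$, which proves (9).

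*Step 2: one $Q$ works for all curves.*

Let $\Phi(Q,\Psi)$ be the left side of (9) minus the right side. Given curves $\Psi_1,\dots,\Psi_N$ and a probability vector $\alpha$, the concatenation $\Psi=(\sqrt{\alpha_k}\Psi_k)_k$ is a curve. Minkowski's inequality gives $\sum_k\alpha_k\Phi(Q,\Psi_k)\le\Phi(Q,\Psi)$. By Step 1, this is nonpositive for some $Q$.

The compact convex set $\{(\Phi(Q,\Psi_k))_k:Q\in\mathscr Q\}$ must therefore meet the nonpositive orthant, since otherwise a separating hyperplane would give a contradictory $\alpha$. By weak compactness and the finite intersection property, one $Q$ satisfies (9) for all curves.

*Step 3: construction of $v$.*

Write this $Q$ as $\sum_a\kappa_af_a\otimes f_a$ with orthonormal $f_a$. The last constraint defining $\mathscr Q$ gives $\sum_a\kappa_af_a^2\le1$ almost everywhere. Let $v$ consist of the finitely many functions $\sqrt{\kappa_a}f_a$ with $\kappa_a>1/n$. Set $v=0$ on the exceptional null set, or everywhere if there is no such $a$. Then (2) holds.

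For $\delta\in\mathscr L$, discarding the other eigenvalues lowers the positive part of $\mathcal B_Q(\delta)$ by at most $\mathcal E(\delta)/n\le1\le L$. It can only lower the subtracted part. So (9) gives (3) with $R^2=24R_0^2$. ∎

### Concentration bounds

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be independent vectors with $|Y_i|\le1$ and means $\beta_i$. Put $\beta=\sum\beta_i$ and $\Sigma=\sum EY_iY_i^{\mathsf T}$. If $\|\Sigma\|_{op}\le K$ and $\operatorname{tr}(\Sigma^2)\le K^2L$, then with probability at least $1-Cn^{-4}$,*
$$\Big|\sum_{i\ne k}\langle Y_i,Y_k\rangle-|\beta|^2+\sum_i|\beta_i|^2\Big|\le\frac12\Big(|\beta|^2+\sum_i|\beta_i|^2\Big)+CL\log n.$$

*Proof.* Put $\tilde Y_i=Y_i-\beta_i$ and $d_k=\langle\tilde Y_k,\sum_{i<k}\tilde Y_i\rangle$. The expression inside the absolute value is
$$2\sum_i\langle\tilde Y_i,\beta-\beta_i\rangle+2\sum_kd_k.$$
The first sum has terms bounded by $2(|\beta|+1)$ and variance at most $2K|\beta|^2+2\sum|\beta_i|^2$. By (I1), with the stated probability its contribution is at most $(|\beta|^2+\sum|\beta_i|^2)/2+C\log^2n$.

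Given $Y_k$, the variable $d_k$ is a sum of independent centred terms bounded by 4, with variance at most $4K$. So $\max_k|d_k|\le C\log n$ with probability at least $1-n^{-4}$.

Let $\Sigma_k=\operatorname{cov}(Y_k)$. The predictable variation of $(d_k)$ is $|\sum_i\zeta_i|^2$, where $\zeta_i=(1(k>i)\Sigma_k^{1/2}\tilde Y_i)_k$. Here $|\zeta_i|^2\le4K$ and $\sum E|\zeta_i|^2\le\operatorname{tr}(\Sigma^2)$. By (I1), the variation is at most $CL\log n$ with probability at least $1-n^{-4}$. Now (I2) and $L\ge\log n$ give $|\sum d_k|\le CL\log n$ with the stated probability. ∎

Write $v_i=v(I_i)$ and $\hat V=\sum v_iv_i^{\mathsf T}$. By (5) and (C1), $E\hat V\preceq KV$.

**Lemma 4.** *With probability at least $1-Cn^{-4}$, we have $\|\hat V\|_{op}\le C\log n$, and also $\operatorname{tr}\hat V\le CL$ if $b=1$, or $\|G\|_F^2\le CL\log n$ if $b=2$.*

*Proof.* By (I3), $E\operatorname{tr}(e^{\hat V}-\mathrm{Id})\le2e^{2K}\operatorname{tr}E\hat V\le2ne^{2K}$. Markov's inequality gives the first claim. The trace bound follows from (I1) and (2).

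For the last claim, apply Lemma 3 to $Y_i=v_i\otimes v_i$. If $\|A\|_F=1$, then $\sum E(v_i^{\mathsf T}Av_i)^2\le\sum E|Av_i|^2\le K$, so $\|\Sigma\|_{op}\le K$. With independent copies $v_k'$,
$$\operatorname{tr}(\Sigma^2)=\sum_{i,k}E\langle v_i,v_k'\rangle^4\le\|E\hat V\|_F^2\le K^2L.$$
Finally, $|\beta|^2=\|E\hat V\|_F^2$ and $\sum_{i\ne k}\langle Y_i,Y_k\rangle=\|G\|_F^2$. ∎

The event in Lemma 4 involves only the brackets, so it needs no union bound over markers. In the next two proofs we fix $(j,l)$ and write $B_i,\bar B,\pi,D,U$. By Hoeffding's inequality,
$$P(|\bar B-\pi|^2>2L/n)\le2p^{-4}.\tag{10}$$

### Proof of Theorem 2(a)

Put $Y_i=(B_i-\pi)v_i$, so that $EY_i=\theta_i(D)$ by (5). Let
$$\tilde Y_i=Y_i-EY_i,\qquad N=\sum_i\tilde Y_i,\qquad A=\sum_i(\tilde Y_i\tilde Y_i^{\mathsf T}+E\tilde Y_i\tilde Y_i^{\mathsf T}).$$
Then $A\preceq2\hat V+3KV$.

We use the method of mixtures (de la Peña et al., 2004). The inequality $e^{y-y^2/2}\le1+y+y^2/2$ gives $E\exp(z^{\mathsf T}N-z^{\mathsf T}Az/2)\le1$ for every $z$. Integrate over a standard Gaussian $z$ and apply Markov's inequality. With probability at least $1-p^{-4}$,
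$$N^{\mathsf T}(\mathrm{Id}+A)^{-1}N\le8L+\log\det(\mathrm{Id}+A)\le8L+\operatorname{tr}A.$$
On the event of Lemma 4, this implies $|N|^2\le CL\log n$.

Since $|\sum v_i|^2\le n\|\hat V\|_{op}$, (10) gives the same bound for $|\sum(B_i-\bar B)v_i-\theta(D)|^2$. By the definition of $\hat D$, we get $|\theta(\hat D-D)|^2\le CL\log n$. Applying (3) to $(\hat D-D)/(2K)$ yields $\|\hat D-D\|_\mu\le CR\sqrt{\log n}$.

A union bound covers the $np\le p^2$ pairs. The bound for $\hat\xi_j$ then follows from (7), (8) and (10). ∎

### Proof of Theorem 3(a)

Suppose first that $X_j$ is independent of $T$. Given the brackets, the variables $\epsilon_i=B_i-\pi$ are independent, identically distributed and centred. With $H$ the centring projection, $U=\epsilon^{\mathsf T}HGH\epsilon$. Its conditional mean is $-\pi(1-\pi)\mathbf 1^{\mathsf T}G\mathbf 1/n$, whose absolute value is at most $\|G\|_{op}$. Apply (I4) with $y=4L$ and take a union bound over $(j,l)$. This proves the assertion on false positives.

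Now suppose that $\xi_j\ge Cr_S\log^4n$. By (8), we can fix $l$ with $\|D\|_\mu\ge\tau\xi_j-2/n$. Applying (3) to $D/K$ gives
$$|\theta(D)|^2-12\sum_i|\theta_i(D)|^2\ge L\big(\|D\|_\mu^2/R^2-2K^2\big)\ge C_1L\log n,\tag{11}$$
where $C_1$ can be made as large as needed by increasing $C$.

Apply Lemma 3 to $Y_i=(B_i-a)v_i$ for each $a\in\{0,1/n,\dots,1\}$. Its assumptions follow from $\Sigma\preceq KV$. The conclusions hold simultaneously with probability at least $1-Cn^{-3}$, so we may take $a=\bar B$.

The means are $\beta_i=\theta_i(D)+(\pi-a)Ev_i$. We have $|\sum Ev_i|^2\le nK$ and $\sum|Ev_i|^2\le n$. Together with (10), this gives
$$U\ge\frac12|\beta|^2-\frac32\sum_i|\beta_i|^2-CL\log n\ge\frac14|\theta(D)|^2-3\sum_i|\theta_i(D)|^2-CL\log n.$$
Since $\|G\|_{op}\le\|\hat V\|_{op}+1$, Lemma 4 bounds the threshold in (4) by $CL\log n$. Now (11) shows that $j\in\hat{\mathscr M}$. ∎

### Proof of Theorem 3(b)

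Take $T$ uniform. Encode a sign $\sigma=\pm1$ as a marker lying above or below $\mathscr X$. If $E(\sigma\mid T=t)=\delta'(t)$ for some $\delta\in\mathscr L$, then $\pi=1/2$, $D=\delta/2$ and $\xi=\|\delta\|_\mu$. Let all other markers be independent fair signs. These laws belong to $\mathscr P$.

Relative to the law $P_0$ with $\delta=0$, the likelihood ratio is $\prod_i\{1+\sigma_i\nabla\delta(I_i)\}$, by (5). Let $\Lambda$ be its average over a prior on $\delta$. For independent draws $\delta,\tilde\delta$ from that prior,
$$E_0\Lambda^2\le E\exp\Big(\int\nabla\delta\,\nabla\tilde\delta\,d\nu\Big).\tag{12}$$
We give two priors for which the right side is at most $e^{L/4}=p^{1/4}$.

First take a packing with $\sum e_k\le L$ and mass at least $\rho_1(L)/2$. Put $\delta=\sum\phi_k/3$. By (6), its energy is at most $L/4$, and $\xi\ge\rho_1(L)/6$.

Secondly, take a packing with $\sum e_k^2\le L$ and mass at least $\rho_2(\sqrt L)/2$. Delete the functions with $e_k>1$, whose total mass is at most $\rho_1(L)$. On the rest put $\delta=\sum a_k\phi_k/2$, with independent fair signs $a_k$. Then $\xi\ge\rho_2(\sqrt L)/4-\rho_1(L)/2$.

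For this second prior the exponent in (12) is $a^{\mathsf T}A\tilde a$, where $0\preceq A\preceq\operatorname{diag}(e_k)/2$ by (6). Its eigenvalues satisfy $\lambda_k\le1/2$ and $\sum\lambda_k^2\le L/4$. Using $\cosh y\le e^{y^2/2}$ to replace each sign vector by a Gaussian vector,
$$Ee^{a^{\mathsf T}A\tilde a}\le\prod_k(1-\lambda_k^2)^{-1/2}\le e^{L/4}.$$

At least one of the two priors has $\xi\ge cr_S$. Place it on marker $j$, and call the resulting mixture $P_j$. For any rule $\tilde{\mathscr M}$ of size at most $\sqrt p$, the Cauchy–Schwarz inequality gives
$$\frac1p\sum_jP_j(j\in\tilde{\mathscr M})\le(E_0\Lambda^2)^{1/2}\big(E_0|\tilde{\mathscr M}|/p\big)^{1/2}\le p^{-1/8}.$$
Some component of these mixtures satisfies the same bound. ∎

### Proof of Theorem 2(b)

Apply the first prior above to the rule that retains only the top-ranked marker. A pair with gap at least $\rho_1(L)/6$ is reversed with probability at least $1-p^{-1/8}\ge2/5$. It remains to prove the assertion about $X_1,X_2$. We use moment matching, as in Lepski et al. (1999).

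Take a packing of $M\le n$ functions with $e_k\le1$. Put $u_k=\|\phi_k\|_\mu$, and choose the packing so that $u_+=\sum u_k\ge\rho_\infty(1)/2$. For $a,\tilde a\in[-1/4,1/4]^M$, let $T$ be uniform and set
$$P(\sigma_1,\sigma_2\mid T=t)=\tfrac14\{1+\sigma_1\delta_a'(t)+\sigma_2\delta_{\tilde a}'(t)\}.$$
The other markers are independent fair signs. Then $\xi_1-\xi_2=\sum_ku_k(|a_k|-|\tilde a_k|)$. Each subject's observed density relative to $P_0$ is $1+\sigma_1\nabla\delta_a+\sigma_2\nabla\delta_{\tilde a}\ge1/2$.

Use (I5) with the smallest even $s\ge\log_2(20n)$. Let $\Delta\ge c/\log n$ be the gap in absolute first moments. Under one hypothesis, draw all $a_k$ from $\Pi_1$ and all $\tilde a_k$ from $\Pi_0$, independently. Under the other, exchange the two priors.

We compare the mixtures by changing one coefficient's prior at a time. Fix all coefficients except $a_k$, and use $a_k=0$ as the reference law. The likelihood ratio has the form $\prod_i(1+a_kh_i)$. Under the reference law the $h_i$ are independent and centred, and $\sum Eh_i^2\le2e_k\le2$.

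The coefficients of the powers $a_k^j$ are the elementary symmetric polynomials in the $h_i$. They are orthogonal and have second moments at most $2^j$. Since $s$ moments match, changing this prior costs total variation at most
$$\frac12\Big\{\sum_{j>s}(2\cdot4^{-j})^2\,2^j\Big\}^{1/2}\le2^{-s}.$$
The same applies to $\tilde a_k$. The two mixtures are therefore within $2M2^{-s}\le1/10$. Under one of them, the rule places the marker drawn from $\Pi_0$ first with probability at least $0.45$.

The difference between the $\Pi_1$ marker's index and the $\Pi_0$ marker's index has mean $\Delta u_+$ and variance at most $|u|^2/32$. If $|u|\le\Delta u_+/3$, this difference is at least $\Delta u_+/2$ except with prior probability $1/72$. Some law with this gap then has error probability above $2/5$.

If instead $|u|>\Delta u_+/3$, take $\delta=\sum_ku_k\phi_k/(20|u|)$. By (6), $\mathcal E(\delta)\le1/200$ and $\|\delta\|_\mu>\Delta u_+/60$. Assign $\delta$ to one marker and zero to the other. By (12), each of the two assignments is within total variation $0.04$ of $P_0$. Every rule therefore errs under one of them with probability above $2/5$.

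In both cases the gap is at least $c\rho_\infty(1)/\log n$. ∎

### Proof of Corollary 2

By the Cauchy–Schwarz inequality, a schedule contributes energy at least $\phi(t)^2$ for each of its visit times $t$. This proves the sufficient condition.

The assumption and (6) give $\rho_1(a)\le\{2a/(c_0n)\}^{1/2}$. In any packing, the functions of height at most $h$ have total mass at most $h$. Each other function is positive on an interval of length at least $h$, so there are at most $1/h$ of them. Hence
$$\rho_\infty(1)\le h+\rho_1(1/h),\qquad\rho_2(\sqrt L)\le h+\rho_1(\sqrt{L/h}).$$
Take $h=n^{-1/3}$ and $h=(L/n^2)^{1/5}$, respectively. The final assertion also uses (7). ∎

### Proof of Proposition 1

The lower bound $\sqrt{L/n}$ is (7). Any other lower bound in the table is needed only when it exceeds this term. A *tent* of height $h$ has base $2h$ and slopes $\pm1$.

*Design A.* Here $\mathcal E(\phi)\ge c_0n\int_0^{t_0}\phi'^2\ge c_0n\sup_{[0,t_0]}\phi^2$. Any packing with $\max e_k\le L$ has mass at most $\{L/(c_0n)\}^{1/2}$.

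*Design B.* We have $\sup|\phi|\le\{\mathcal E(\phi)/n\}^{1/2}+1/m$. Conversely, the distance to the grid, including 0 and 1, has zero energy and mass $1/\{4(m+1)\}$.

*Design C.* An interval $A$ of length at most $1/m$ almost surely contains at most one visit, and visits have intensity $m$. So $\mathcal E(\phi)\ge nm\int_A\phi^2$. Averaging over the $m$ periods gives $\mathcal E(\phi)\ge n\int\phi^2$, and hence $\rho_1(a)\lesssim\sqrt{a/n}$. Choosing $A$ near a maximum gives
$$\sup|\phi|\lesssim\{\mathcal E(\phi)/(nm)\}^{1/3}+\{\mathcal E(\phi)/n\}^{1/2}.$$
This bounds $\rho_\infty(1)$. If $\sum e_k^2\le L$, the energies above $a$ sum to at most $L/a$. Thus
$$\rho_2(\sqrt L)\lesssim\{a/(nm)\}^{1/3}+(a/n)^{1/2}+\{L/(an)\}^{1/2}.$$
Take $a=\min\{1,(L^3m^2/n)^{1/5}\}$.

For the lower bounds we may assume $n>m^2L^3$. For $h\le1/(2m)$, place $\lfloor1/(2mh)\rfloor$ disjoint tents in $[0,1/m]$, and extend each periodically to a function $g_k$. Put $\phi_k(t)=\min(t,1-t)g_k(t)$. These functions belong to $\mathscr L$ and have total mass at least $ch$.

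Each $g_k$ is constant along a subject's visits. Hence $e_k\le nm\int_0^{1/m}g_k^2\le nmh^3$. The choices $h=(nm)^{-1/3}/2$ and $h=\{L/(n^2m)\}^{1/5}/2$ satisfy the respective energy constraints. Both are at most $1/(2m)$ and use at most $n$ functions.

*Design D.* Let $\bar\phi$ be the step function of averages of $\phi$ over the $m$ periods. Put $\psi=\phi-\bar\phi$ and $N=nm^2$. The visits are independent and their gaps are at most $2/m$, so
$$\mathcal E(\phi)\ge\frac{nm}2\sum_lE\{\phi(t_{l+1})-\phi(t_l)\}^2\ge\frac n2\sup\bar\phi^2+N\int\psi^2.$$
On each period, $\psi$ is 1-Lipschitz and has a zero. Therefore $\sup|\psi|^3\le3\mathcal E(\phi)/N$. These bounds and (6) give $\rho_1(L)\lesssim\sqrt{L/n}$ and $\rho_\infty(1)\lesssim n^{-1/2}+N^{-1/3}$.

Now let $\sum e_k^2\le L$, and integrate $\phi_k=\bar\phi_k+\psi_k$ over the disjoint sets $\{\phi_k>0\}$. The step functions contribute at most $(2\sqrt L/n)^{1/2}$. The $\psi_k$ with $e_k\le a$ contribute at most $(3a/N)^{1/3}$. By the Cauchy–Schwarz inequality, the others contribute at most $\{L/(aN)\}^{1/2}$. Taking $a=(L^3/N)^{1/5}$ gives the upper bound.

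For the lower bounds, place as many disjoint tents of height $h\le1/(4m)$ as fit in the middle half of each period. There are at most $1/(4h)$ of them, and their mass is at least $h/8$. When a visit falls in a tent, both adjacent gaps are at least $1/(4m)$. Hence $e_k\le6Nh^3$. Take $h=N^{-1/3}/4$ for estimation and $h=(L/N^2)^{1/5}/4$ for screening. Whenever the corresponding term exceeds $\sqrt{L/n}$, these choices satisfy the constraints on height, number and energy. ∎
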